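\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\off}{off}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

\title{\bf The Sampling Threshold of Subspace Clustering\\ with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
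How many entries must be observed in order to cluster points that lie in a union of subspaces? Existing guarantees either allow only a small fraction of missing entries, or ask for enough entries to complete the data. We determine the answer for $M$ Gaussian points on each of $n$ random $d$-dimensional subspaces of $\R^D$, with $d$ at least polylogarithmic in the size of the data. The critical fraction of observed entries is
\[
p_*=\max\Big\{\frac{\sqrt d}{D},\ \min\Big\{\frac{d}{\sqrt{DM}},\ \Big(\frac{d^2}{D^2M}\Big)^{1/4}\Big\}\Big\}.
\]
If $p/p_*\to0$, no method does better than guessing. If $p/p_*\to\infty$ and $n$ is bounded, a polynomial-time method misclassifies a vanishing fraction of the points. A polylogarithmic factor above $p_*$, exact clustering is possible for every $n$. In particular, clustering can need far fewer observations than completion: with enough points, about $\sqrt d$ entries per point are necessary and sufficient, although so few entries are consistent with every one of the subspaces.
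\end{abstract}

\section{INTRODUCTION}

Subspace clustering is the task of grouping data points according to the unknown low-dimensional linear subspaces that contain them \cite{EV}. In applications such as recommendation, network monitoring and feature tracking, many of the entries of each point are never recorded. A basic question is then how few entries suffice to find the groups.

Two lines of work address this question. The first fills the missing entries with zeros and applies a method designed for complete data, most often Sparse Subspace Clustering (SSC) \cite{YRV,WAA,CJW,TV,HB}. Our starting point is the analysis of Tsakiris and Vidal \cite{TV}. They show that SSC makes no false connections when the \emph{missing} fraction is of order $1/d$, where $d$ is the subspace dimension. The second line recovers the subspaces and completes the data \cite{EBN,PN,Ongie}. It tolerates many more missing entries, but it needs more than $d$ observations of each point. Neither line says where clustering itself becomes impossible.

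In this paper we locate that threshold. Suppose that each of $n$ random subspaces of $\R^D$ carries $M\ge d$ points, and that each entry is observed with probability $p$. The critical value of $p$ has three regimes:
\begin{equation}\label{eq:regimes}
p_*=\begin{cases}
(d^2/(D^2M))^{1/4}, & M\le d^2,\\
d/\sqrt{DM}, & d^2\le M\le dD,\\
\sqrt d/D, & M\ge dD.
\end{cases}
\end{equation}
For $d$ at least polylogarithmic in the size of the data, we prove the following.
\begin{enumerate}
\item Below a small constant times $p_*$, every estimator is almost as bad as a random guess, for every $n$ (Theorem \ref{thm:lower}).
\item Above a large constant times $n^2p_*$, a polynomial-time method clusters almost all points, provided $n$ is small compared with $\sqrt d$. This holds for all incoherent and separated subspaces, not only for random ones (Theorem \ref{thm:prob}). For bounded $n$ it matches the first statement with no logarithmic loss.
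\item Above a polylogarithmic factor times $p_*$, an exhaustive search clusters all points, for every $n$. Polynomial time suffices if $n$ is at most polylogarithmic (Theorem \ref{thm:exact}).
\end{enumerate}

The efficient method rests on a statement about deterministic matrices, in which subspaces play no role. All cuts of the affinity graph of the \emph{complete} data can be estimated at the rate $p_*$, even when no single edge can (Theorem \ref{thm:det}). The impossibility result rests on a likelihood bound for masked Wishart matrices, which remains valid far beyond the point where these matrices can be told apart from noise (Theorem \ref{thm:wishart}).

We fix notation in \S\ref{sec:notation}. Earlier work and the data models are described in \S\ref{sec:review}. The threshold is established in \S\ref{sec:theory}, and \S\ref{sec:further} treats exact clustering and masked Wishart matrices. Proofs appear in \S\ref{sec:proofs}, and the published results that they use are stated in the appendix.

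\subsection{Notation and Main Objects}\label{sec:notation}

We write $[k]=\{1,\dots,k\}$. The symbols $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The entrywise product is $\circ$, and $\off(W)$ is $W$ with its diagonal set to zero. The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations. Convex programs and eigenvectors need only be computed to inverse polynomial accuracy, and we suppress this error.

\begin{dfn}\label{dfn:objects} We use the following objects.
\begin{enumerate}
\item {\bf The data.} $X=[x_1,\dots,x_N]\in\R^{D\times N}$. Each entry is observed with probability $p$, independently of everything else, and the observed positions are known. We put $L=\log(10DN)$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-50L}$.

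\item {\bf The error.} For true labels $z\in[n]^N$, $\err(\hat z)$ is the fraction of $j$ with $\hat z_j\ne\pi(z_j)$, minimized over permutations $\pi$ of $[n]$.

\item {\bf The affinity and the cut norm.} $G=X^\top X$ and $A=G\circ G$, so that $A_{ij}=\ip{x_i,x_j}^2$. For a square matrix $W$, $\norm{W}_\square=\max s^\top Wt$, the maximum being over vectors $s,t$ of signs.

\item {\bf The critical rate.}
\[
p_*(D,N,r)=\max\Big\{\frac{\sqrt r}{D},\ \min\Big\{\frac{r}{\sqrt{DN}},\ \Big(\frac{r^2}{D^2N}\Big)^{1/4}\Big\}\Big\}.
\]
The minimum is attained by its second term exactly when $N\le r^2$. Without arguments, $p_*$ means $p_*(D,M,d)$, which is \eqref{eq:regimes}.

\item {\bf Regular data.} For $r\ge1$, $X$ is $(\mu,r)$-\emph{regular} if the average of $X_{aj}^4$ along every row and every column is at most $\mu^2/D^2$, and $\sum_jA_{ij}\le\mu^2N/r$ for every $i$.

\item {\bf Views.} A \emph{view} of rate $q$ is $Y=q^{-1}\Omega\circ X$, where $\Omega$ has independent Bernoulli$(q)$ entries. Given $X$, the entries of $Y-X$ are independent and centered, with variances at most $X_{aj}^2/q$.
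\end{enumerate}
\end{dfn}

The observations yield $k$ independent views of rate $q=p/k$. At each observed position, draw a nonzero $\omega\in\{0,1\}^k$ with probability $q^{|\omega|}(1-q)^{k-|\omega|}/p$, and draw $\omega=0$ with the remaining probability. Put $\omega=0$ at unobserved positions. The coordinates of $\omega$ then form $k$ independent masks.

\section{Review of Subspace Clustering with Missing Entries}\label{sec:review}

\subsection{Known Guarantees}

Consider $M=\rho d+1$ uniform unit vectors on each of $n$ uniformly random subspaces. The guarantee of \cite{TV} for projected zero-filled SSC needs a missing fraction below $\log(\rho)/(32d)$, and \cite{CJW} obtains a bound of the same order for zero-filled SSC. Thresholding of inner products tolerates a number of missing entries per point that is linear in $D$ up to a logarithmic factor \cite{HB}. The guarantee of \cite{TV} holds for any fixed pattern of missing entries. Once half of the entries are missing, some assumption on the pattern is unavoidable, since two groups of points might share no coordinate. We use the customary one, independent sampling.

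Among the methods that complete the data, that of \cite{EBN} uses on the order of $d\log^2D$ entries per point, with superpolynomially many points at that rate. For generic data, $d+1$ suitably placed entries per point and $O(dD)$ points per subspace identify the subspaces \cite{PN}. Quadratic lifting needs on the order of $d\sqrt n$ entries per point \cite{Ongie}. Even with known labels, completing one cluster means determining $d(D+M-d)$ parameters, so it requires $p$ to be at least of order
\begin{equation}\label{eq:comp}
p_{\rm comp}=d/\min\{D,M\}.
\end{equation}

The closest threshold result is that of Even \cite{Even}, for mixtures of isotropic Gaussians that differ in their means. Up to logarithms, the minimal observation rate found there is our formula at $d=1$. That work also splits the mask in order to gain independence. In our problem all clusters have mean zero, and the labels affect only the covariance.

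\subsection{Data Models}

\begin{dfn}[Semi-random and random models]\label{dfn:model}
Let $n\ge2$, $d\le\min\{D,M\}$ and $N=nM$. Each label in $[n]$ is carried by $M$ points, and
\[
x_j=U_{z_j}v_j,\qquad U_1,\dots,U_n\in\R^{D\times d},\qquad v_j\sim\cN(0,I_d/d)\ \text{independent}.
\]
In the \emph{semi-random model} with parameters $(\kappa,\gamma)$, the labels and the bases are fixed, and
\[
\norm{U_i}\le\kappa,\qquad \max_a\norm{e_a^\top U_i}^2\le\kappa^2d/D,\qquad \norm{U_iU_i^\top-U_kU_k^\top}_F^2\ge\gamma d\quad(i\ne k).
\]
In the \emph{random model}, $z$ is a uniform balanced labeling and the $U_i$ have independent $\cN(0,1/D)$ entries. The subspaces are then independent and uniform on the Grassmannian.
\end{dfn}

For orthonormal bases, the last semi-random condition says that the normalized affinity $\norm{U_i^\top U_k}_F^2/d$ is at most $1-\gamma/2$. If $d\ge CL^2$, the random model satisfies the semi-random conditions w.o.p.\ with $\kappa=3$ and $\gamma=1$. The first two are standard. For the third, the left side is a quartic polynomial with mean at least $2d$ and, by the Gaussian Poincar\'e inequality, bounded variance, so Lemma \ref{lem:poly} applies. Uniformly random orthonormal bases with $d\le D/2$ also satisfy the conditions w.o.p., with absolute constants. Coefficients that are uniform on the sphere become Gaussian when each point is multiplied by an independent $\chi_d/\sqrt d$. Thus the semi-random model covers the data model of \cite{TV} when $CL^2\le d\le D/2$.

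\section{Threshold Theory for Incomplete Data}\label{sec:theory}

All methods below are given $p$ and the parameters of the model.

\subsection{Clustering Above the Threshold}

The first theorem concerns an arbitrary fixed matrix. Only the sampling is random.

\begin{thm}[Affinity estimation, deterministic]\label{thm:det}
Let $X\in\R^{D\times N}$ be $(\mu,r)$-regular and let $p\ge p_*(D,N,r)$. From the observed entries one can compute in polynomial time a matrix $W$ such that
\[
\E\norm{W-A}_\square\le C\,\frac{\mu^2N^2}{r}\sqrt{\frac{p_*(D,N,r)}{p}}.
\]
\end{thm}

The factor $\mu^2N^2/r$ is the bound that regularity places on the total weight of the affinity graph. The theorem therefore estimates all cuts at once, up to a small fraction of that weight. When $N\le r^2$, the estimator is simply $W=(Y_1^\top Y_2)\circ(Y_3^\top Y_4)$, for four independent views. When $N>r^2$, we first estimate the smaller of the two Gram matrices of $X$, and use it to remove sampling noise.

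\begin{thm}[Polynomial-time clustering, probabilistic]\label{thm:prob}
Consider the semi-random model with $d\ge CL^2$. There is a polynomial-time estimator $\hat z$ with
\[
\E\err(\hat z)\le\frac{Cn\kappa^8}{\gamma^2}\Big(\sqrt{\frac{p_*}{p}}+\frac1{\sqrt d}\Big).
\]
\end{thm}

The estimator projects $\off(W)$ onto the positive semidefinite matrices with small diagonal, and runs approximate $n$-means on the rows. The conclusion concerns the labels themselves, so no assumption on graph connectivity is left over.

\subsection{Impossibility Below the Threshold}

\begin{thm}[Impossibility, probabilistic]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, with the following property. In the random model, if $L\le c_\epsilon d$ and $p\le c_\epsilon p_*$, then every estimator satisfies
\[
\E\err(\hat z)\ge1-\frac1n-\epsilon.
\]
\end{thm}

A constant guess has error $1-1/n$. The data are noiseless and the estimator has unlimited time and precision, so the theorem covers algebraic methods too.

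Each term of $p_*$ has an informal explanation. Two coordinates of a point have correlation of order $d^{-1/2}$, and a point reveals about $(pD)^2$ pairs of coordinates. Even with known subspaces, one therefore needs $(pD)^2\gtrsim d$. The correlations must also be learned, and there are two ways to do so. One can match each pair against the other points in which it is observed. This gives $p^4D^2M$ comparisons per point, each with signal-to-noise ratio $d^{-2}$. Or one can exploit the low rank spectrally, which becomes possible at $p^2DM\approx d^2$. Theorem \ref{thm:lower} shows that no other approach improves on the better of the two by more than a constant.

\subsection{A Comparison with Zero Filling and with Completion}

In the regime $M=\rho d+1$ of \cite{TV}, with $\rho$ constant, the guarantee for SSC needs $p\ge1-O(1/d)$. The threshold there is $p_*\asymp d^{1/4}/\sqrt D\le D^{-1/4}$. So all but a polynomially small fraction of the entries may be missing, even when $d$ is proportional to $D$ and $X$ has full rank. In the same regime, completion needs a constant fraction of the entries, by \eqref{eq:comp}.

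For $M\ge dD$, clustering needs about $\sqrt d$ entries per point, while completion needs $d$. This does not conflict with the requirement of $d+1$ entries in \cite{PN}. A point with at most $d$ observed entries fits every subspace exactly, but it is not equally likely under all of them. Comparing \eqref{eq:regimes} with \eqref{eq:comp} as $d\to\infty$, we see that $p_*$ and $p_{\rm comp}$ have the same order only when $D\asymp M\gtrsim d^2$.

\section{Results for Exact Clustering and Masked Wishart Matrices}\label{sec:further}

Theorem \ref{thm:prob} deteriorates with the number of subspaces. The next theorem shows that the statistical threshold does not, apart from logarithms.

\begin{thm}[Exact clustering, probabilistic]\label{thm:exact}
There is an absolute constant $b$ such that the following hold in the random model.
\begin{enumerate}
\item[(a)] If $d\ge L^b$ and $p\ge L^bp_*$, then some estimator has $\err(\hat z)=0$ with probability at least $1-1/N$.
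\item[(b)] If $d\ge(nL)^b$ and $p\ge(nL)^bp_*$, then a polynomial-time estimator does the same.
\end{enumerate}
\end{thm}

We end with the estimate behind Theorem \ref{thm:lower}. Let $V=[v_1,\dots,v_h]$ have independent columns that are uniform on the unit sphere of $\R^d$, and let $V'$ be an independent copy. Let $\bS=(S_1,\dots,S_m)$ be independent subsets of $[h]$, each containing every index independently with probability $p$. For $S\subset[h]$ put $K_S=V_S^\top V_S-I$. If $g_1,\dots,g_m$ are independent standard Gaussian vectors, then given $(V,\bS)$ the array $(\ip{g_a,v_j})_{a\in[m],\,j\in S_a}$ has law $\bigotimes_a\cN(0,I+K_{S_a})$. Let $\ell_V$ be its density with respect to the standard Gaussian law $Q_0$.

\begin{thm}[Masked Wishart matrices, probabilistic]\label{thm:wishart}
There is an absolute $c_0>0$ such that the following holds if $h\ge d$, $ph\le c_0d$ and $p^2mh\le c_0d^2$. Put $\Psi=(p^4m^2+p^2m)h^2/d^2$. There are a set $\cG$ of pairs $(V,\bS)$, on which $\ell_V$ exists, and a function $\Xi(V,\bS)\ge0$, such that
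\[
\Prob[(V,\bS)\notin\cG]\le Cmh\,e^{-cd},\qquad \E\,\Xi\le C(1+\Psi),
\]
and, for every $(V,\bS)\in\cG$,
\[
\E_{V'}\Big[\one_{\cG}(V',\bS)\int\ell_V\ell_{V'}\,dQ_0\Big]\le e^{\Xi(V,\bS)}.
\]
\end{thm}

The quantity $d^2\Psi$ is of the order of the expected number of 4-cycles in the mask, plus the expected number of pairs of observed entries in a common row. Brennan, Bresler and Huang \cite{BBH} showed that such counts govern when a masked Wishart matrix is close to Gaussian in total variation. We borrow their starting point, a truncated second moment over one side of the mask. Their convergence results concern counts much smaller than $d^2$, whereas for clustering we need $\Psi$ as large as a constant times $M$.

\section{Proofs}\label{sec:proofs}

The upper bounds rely on three lemmas. The first controls a noisy Gram matrix using second moments only, which matters because sparse views have heavy tails. The quantities in it parallel the signal-to-noise ratio known for sub-Gaussian mixtures \cite{GV19,AFW}.

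\begin{lem}\label{lem:cut}
Let $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ be independent random vectors, where $\alpha_j$ and $\beta_j$ both have mean $m_j$ and covariance $\Sigma_j$. Put $\Sigma=N^{-1}\sum_j\Sigma_j$ and $\Delta^2=N^{-2}\sum_{i,j}\abs{\ip{m_i,m_j}}$. Then
\[
\E\norm[\big]{\big(\ip{\alpha_i,\beta_j}-\ip{m_i,m_j}\big)_{i,j}}_\square\le CN^2\Big(\Delta\norm{\Sigma}^{1/2}+\norm{\Sigma}+\frac{\norm{\Sigma}_F}{\sqrt N}\Big).
\]
\end{lem}

\begin{proof}
Let $\xi_j=\beta_j-m_j$, and let $\zeta$ be the sum of the $\xi_j$ with independent random signs. Its covariance is $N\Sigma$. For every bounded set $\mathcal W$, Lemma \ref{lem:sym}(a) and Cauchy--Schwarz give
\begin{equation}\label{eq:basic}
\E\sup_{w\in\mathcal W}\sum_j\abs{\ip{w,\xi_j}}\le N\sup_{w\in\mathcal W}\norm{\Sigma^{1/2}w}+4\,\E\sup_{w\in\mathcal W}\abs{\ip{w,\zeta}}.
\end{equation}
Take for $\mathcal W$ the signed sums of fixed vectors $a_1,\dots,a_N$. This yields
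\begin{equation}\label{eq:basic2}
\E\norm{(\ip{a_i,\xi_j})_{i,j}}_\square\le N\max_s\norm[\Big]{\Sigma^{1/2}\sum_is_ia_i}+4\sqrt N\sum_i\norm{\Sigma^{1/2}a_i}.
\end{equation}
For $a_i=m_i$, both $\norm{\sum_is_im_i}^2$ and $\sum_i\norm{m_i}^2$ are at most $N^2\Delta^2$. The right side of \eqref{eq:basic2} is then at most $5N^2\Delta\norm{\Sigma}^{1/2}$, and the other mixed term is symmetric.

For $a_i=\alpha_i-m_i$, apply \eqref{eq:basic2} conditionally on the $\alpha_i$. We have $\E\sum_i\norm{\Sigma^{1/2}a_i}\le N\norm{\Sigma}_F$. The maximum over $s$ equals $\sup_{\norm y\le1}\sum_i\abs{\ip{\Sigma^{1/2}y,a_i}}$. By \eqref{eq:basic}, applied to the $a_i$, its mean is at most $N\norm\Sigma+4\sqrt N\norm{\Sigma}_F$.
\end{proof}

The next step uses Grothendieck's inequality in the manner of Gu\'edon and Vershynin \cite{GuV}. Let $\cC_t=\{H\succeq0:\ H_{jj}\le t\text{ for all }j\}$.

\begin{lem}\label{lem:proj}
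If $H\in\cC_t$ and $\hat H$ is the Frobenius projection of $W$ onto $\cC_t$, then $\norm{\hat H-H}_F^2\le4t\norm{W-H}_\square$.
\end{lem}

\begin{proof}
Convexity gives $\norm{\hat H-H}_F^2\le\ip{W-H,\hat H-H}$. Apply Lemma \ref{lem:groth} to $\hat H$ and to $H$.
\end{proof}

The third lemma estimates the smaller Gram matrix. The scale $1/\sqrt{DN}$ for this task is known from \cite{MS,Cai}. Our version needs no rank assumption and loses no logarithm.

\begin{lem}\label{lem:gram}
Let $X\in\R^{D\times N}$ have squared column norms at most $1$ and squared row norms at most $N/D$. Let $H=X^\top X$ if $N\le D$, and $H=XX^\top$ otherwise. From two views of rate $q$ one can compute in polynomial time a matrix $\hat H\succeq0$ with
\[
\E\norm{\hat H-H}_F^2\le\frac{CN^2}{q\sqrt{DN}}.
\]
Let $P$ project onto its $R$ leading eigenvectors (onto all of them if there are fewer). Put $(\Pi,\Pi')=(I,P)$ if $N\le D$, and $(\Pi,\Pi')=(P,I)$ otherwise. Then $Z=X-\Pi X\Pi'$ satisfies
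\[
\E\norm{Z^\top Z}_F^2\le CN^2\Big(\frac1{q\sqrt{DN}}+\frac1R\Big).
\]
\end{lem}

\begin{proof}
Replacing $X$ by $\sqrt{D/N}X^\top$ if necessary, assume $N\le D$. Write the views as $X+E$ and $X+E'$, and let $\hat H$ be the projection of $(X+E)^\top(X+E')$ onto $\cC_1$. The projection is a contraction, so Lemma \ref{lem:proj} gives
\[
\norm{\hat H-H}_F\le\norm{E^\top X}_F+\norm{X^\top E'}_F+2\norm{E^\top E'}_\square^{1/2}.
\]
The first two terms have second moment at most $N^2/(qD)$. The average covariance of the columns of $E$ is at most $I/(qD)$. By Lemma \ref{lem:cut} with zero means, $\E\norm{E^\top E'}_\square\le CN^2(1+\sqrt{D/N})/(qD)$. This proves the first claim.

Since $\tr\hat H\le N$, the eigenvalues of $\hat H$ beyond the $R$th have sum of squares at most $N^2/R$. Hence $\norm{Z^\top Z}_F=\norm{(I-P)H(I-P)}_F\le\norm{\hat H-H}_F+N/\sqrt R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

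After rescaling, $\mu=1$. Then $\norm G_F\le N/\sqrt r$, $\norm A\le N/r$, and Lemma \ref{lem:gram} applies to $X$. Take six views of rate $q=p/6$, and put
\[
\delta=\sqrt{p_*(D,N,r)/p}\le1,\qquad \sigma^2=\frac1{qD}\le\frac{6\delta^2}{\sqrt r}.
\]
For any random matrix $\tilde G$ we have $\norm{\tilde G\circ\tilde G-A}_\square\le\norm{\tilde G-G}_F\norm{\tilde G+G}_F$. Therefore
\begin{equation}\label{eq:square}
\E\norm{\tilde G-G}_F^2\le C\delta^2N^2/r\quad\Longrightarrow\quad\E\norm{\tilde G\circ\tilde G-A}_\square\le C\delta N^2/r.
\end{equation}
If $N>r^2$, then $1/(q\sqrt{DN})\le6\delta^2/r$. So when $r^2<N\le D$, Lemma \ref{lem:gram} and \eqref{eq:square} show that $W=\hat H\circ\hat H$ works.

In the two remaining cases we choose a projector $\Pi$ of rank at most $R$.
\begin{itemize}
\item If $N\le r^2$, take $\Pi=I$ and $R=D$. Here $\sigma^4\le36\delta^4\sqrt N/(rD)$.
\item If $N>\max\{r^2,D\}$, take $R=\lceil r/\delta^2\rceil$ and obtain $\Pi$ from Lemma \ref{lem:gram}, using the views $Y_5,Y_6$.
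\end{itemize}
In both cases
\begin{equation}\label{eq:R}
\sigma^4R\le C\delta^2\sqrt N/r.
\end{equation}
Moreover $\tilde G=X^\top\Pi X$ satisfies the hypothesis of \eqref{eq:square}, since $G-\tilde G$ is either $0$ or $Z^\top Z$. Define
\[
W=(Y_1^\top\Pi Y_2)\circ(Y_3^\top\Pi Y_4).
\]
It remains to compare $W$ with $\tilde G\circ\tilde G$, conditionally on $\Pi$.

Let $y_{k,j}$ be column $j$ of $Y_k$. We apply Lemma \ref{lem:cut} to $\alpha_j=\Pi y_{1,j}\otimes\Pi y_{3,j}$ and $\beta_j=\Pi y_{2,j}\otimes\Pi y_{4,j}$. Their means satisfy $\ip{m_i,m_j}=\tilde G_{ij}^2$. Since $0\preceq\tilde G\preceq G$, we have $\Delta^2\le1/r$. If $\Gamma_j$ is the diagonal covariance of $y_{1,j}$, then
\[
\Sigma=(\Pi\otimes\Pi)\,\frac1N\sum_j\big(\Gamma_j\otimes\Gamma_j+\Gamma_j\otimes x_jx_j^\top+x_jx_j^\top\otimes\Gamma_j\big)\,(\Pi\otimes\Pi).
\]
By Cauchy--Schwarz and regularity, the average of $\Gamma_j\otimes\Gamma_j$ is at most $\sigma^4I$. The average of $\Gamma_j\otimes x_jx_j^\top$ is block diagonal, and its blocks $B_a$ satisfy
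\[
\norm{B_a}_F^2\le\frac1{(qN)^2}\sum_{i,j}X_{ai}^2A_{ij}X_{aj}^2\le\frac{\norm A}{(qN)^2}\sum_jX_{aj}^4\le\frac{\sigma^4}r.
\]
After compression by $\Pi\otimes\Pi$, this average has squared Frobenius norm at most $\sum_a\Pi_{aa}\norm{B_a}_F^2\le R\sigma^4/r$. The third term is symmetric. Using \eqref{eq:R}, we obtain
\[
\norm\Sigma\le\sigma^4+\frac{2\sigma^2}{\sqrt r}\le\frac{C\delta^2}r,\qquad
\norm\Sigma_F\le\sigma^4R+2\sigma^2\sqrt{\frac Rr}\le\frac{C\delta\sqrt N}r.
\]
Lemma \ref{lem:cut} now gives $\E\norm{W-\tilde G\circ\tilde G}_\square\le C\delta N^2/r$. \qed

\subsection{Proof of Theorem \ref{thm:prob}}\label{sec:proofprob}

Dividing $X$ by $\kappa$ replaces $(\kappa,\gamma)$ by $(1,\gamma/\kappa^4)$. So assume $\kappa=1$, which forces $\gamma\le2$. We may also assume $p\ge p_*$, since otherwise the bound is trivial. The proof will use only that all cluster sizes lie in $[M/2,M]$.

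\emph{Regularity.} We apply Gaussian concentration to $\ell_4$ norms, viewed as functions of the standard Gaussian vectors $\sqrt d\,v_j$. For a row of $X$, this norm has mean at most $(3N)^{1/4}D^{-1/2}$ and Lipschitz constant at most $D^{-1/2}$. For a column, it has mean at most $(3/D)^{1/4}$ and Lipschitz constant at most $(dD)^{-1/4}$, because $\norm x_4^2\le\norm x_\infty\norm x_2$. Also, w.o.p.\ the coefficient matrix of every cluster has norm at most $3\sqrt{M/d}$, so that $\sum_jA_{ij}\le\norm{x_i}^2\norm X^2\le C\norm{x_i}^2N/d$. As $d\ge CL^2$, the matrix $X$ is $(C,d)$-regular w.o.p. Let $W$ be given by Theorem \ref{thm:det}, and note that $p_*(D,N,d)\le p_*$.

\emph{The mean affinity.} Let $\Theta_i=U_iU_i^\top/d$ and $\bar A_{jk}=\ip{\Theta_{z_j},\Theta_{z_k}}$, so that $\bar A\in\cC_{1/d}$. The random matrix $x_jx_j^\top$ has mean $\Theta_{z_j}$. Its covariance has norm at most $2/d^2$ and trace at most $3$, hence Frobenius norm at most $C/d$. Removing the diagonal at most doubles the cut norm, since $\sum_j\abs{B_{jj}}\le\norm B_\square$ for every $B$. (Take $s$ random and $t_j=s_j\operatorname{sign}B_{jj}$.) So Lemma \ref{lem:sym}(b) and Lemma \ref{lem:cut}, with $\Delta^2\le1/d$, give
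\begin{equation}\label{eq:pop}
\E\norm{\off(A)-\bar A}_\square\le CN^2d^{-3/2}.
\end{equation}
Let $\hat A$ be the projection of $\off(W)$ onto $\cC_{1/d}$. For regular $X$, Lemma \ref{lem:proj} gives
\begin{equation}\label{eq:cond}
\E\big[\norm{\hat A-\bar A}_F^2\,\big|\,X\big]\le\frac Cd\Big(\frac{N^2}d\sqrt{\frac{p_*}p}+\norm{\off(A)-\bar A}_\square\Big).
\end{equation}

\emph{Rounding.} Rows of $\bar A$ from the same cluster are equal. The difference of two rows from clusters $i\ne k$ is constant on cluster $i$ and on cluster $k$, and the two constants differ by $\norm{\Theta_i-\Theta_k}_F^2\ge\gamma/d$. Such rows are therefore at distance at least $u=\gamma\sqrt M/(2d)$.

Run a constant-factor approximation algorithm for $n$-means \cite{Kanungo} on the rows of $\hat A$, and replace each row by its center. The resulting matrix is within $C\norm{\hat A-\bar A}_F$ of $\bar A$. Call $j$ bad if its center is at distance at least $u/2$ from row $j$ of $\bar A$. The number $N_{\rm bad}$ of bad points is at most $C\norm{\hat A-\bar A}_F^2/u^2$. Good points from different clusters have different centers. At most $2N_{\rm bad}/M$ clusters have no good point, so at most that many clusters spread their good points over several centers. Hence
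\begin{equation}\label{eq:round}
N\err(\hat z)\le3N_{\rm bad}\le\frac{Cd^2}{\gamma^2M}\norm{\hat A-\bar A}_F^2.
\end{equation}
The theorem follows from \eqref{eq:pop}--\eqref{eq:round}. The probability that $X$ is not regular is absorbed by the term $d^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Theorem \ref{thm:wishart}, which is proved in \S\ref{sec:proofwishart}. We give the estimator side information that is independent of $z$ and includes the mask and any random seed. We then compare the true joint law $P$ of labels, side information and data with a reference law $Q$.

\emph{Reference laws.} Under $Q$, the labels and the side information are distributed as under $P$. Given both, the observed parts of the points are independent, and point $j$ has a law $\nu_{j,z_j}$. The laws $\nu_{j,i}$, and further laws $\nu_j$, will be chosen as functions of the side information. Define
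\[
\tau=\frac1{nN}\sum_{j,i}\mathrm{TV}(\nu_{j,i},\nu_j),\qquad
\mathcal F=\Big\{1-\err(\hat z)\ge\frac1n+\frac\epsilon2\Big\}\cap\Big\{\tau\le\frac\epsilon4\Big\}.
\]
We claim that, for $c_\epsilon$ small,
\begin{equation}\label{eq:Q}
Q(\mathcal F)\le e^{-\epsilon^2N/10}.
\end{equation}
First let the labels be independent and uniform, and fix the side information. The posterior is then a product over the points. The largest posterior probability for point $j$ has mean
\[
\pi_j=\frac1n\int\max_i d\nu_{j,i}\le\frac1n+\frac1n\sum_i\mathrm{TV}(\nu_{j,i},\nu_j).
\]
Conditioning on the data shows that, for $t\ge0$, the number of $j$ with $\hat z_j=z_j$ has moment generating function at most $\prod_j(1+(e^t-1)\pi_j)$. If $\tau\le\epsilon/4$, Hoeffding's bound shows that this number reaches $N(1/n+\epsilon/2)$ with probability at most $e^{-\epsilon^2N/8}$.

The permutations of the labels cost a factor $n!$. Conditioning on balance costs a factor at most $\binom{N+n}{n}$, since the balanced vector of cluster sizes is the most likely one. The product of these factors is at most $e^{CnL}\le e^{CNL/d}$. This proves \eqref{eq:Q}.

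We will use that $\mathrm{TV}(\cN(0,I+B),\cN(0,I))\le C\norm B_F$, which follows from Pinsker's inequality when $\norm B_F\le1/2$ and is trivial otherwise.

\emph{Case 1: $p\le c_\epsilon\sqrt d/D$.} Reveal all the $U_i$. Let $\nu_{j,i}$ be the true conditional law, so that $Q=P$, and let $\nu_j=\cN(0,I/D)$. The entries of $(D/d)U_iU_i^\top-I$ have second moment at most $2/d$. Hence $\E\tau\le C\sqrt{(p^2D^2+pD)/d}\le Cc_\epsilon^{1/2}$.

If we are not in Case 1, then
\begin{equation}\label{eq:sub}
p^2DM\le c_\epsilon^2d^2\qquad\text{and}\qquad p^4D^2M\le c_\epsilon^4d^2.
\end{equation}

\emph{Case 2: \eqref{eq:sub} holds and $M\le D$.} Then $pM\le c_\epsilon d$. Reveal the norms $\norm{v_j}$ and let $\nu_{j,i}=\nu_j=\cN(0,\norm{v_j}^2I/D)$, so that $\tau=0$. After each point is multiplied by $\sqrt D/\norm{v_j}$, each cluster is an instance of Theorem \ref{thm:wishart} with $(m,h)=(D,M)$. By \eqref{eq:sub}, $\Psi\le2c_\epsilon^2M$.

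\emph{Case 3: \eqref{eq:sub} holds and $M>D$.} Then $pD\le c_\epsilon d$. Reveal the row norms $\norm{e_a^\top U_i}$. Let $\nu_{j,i}$ have independent centered Gaussian coordinates with variances $\norm{e_a^\top U_i}^2/d$, and let $\nu_j=\cN(0,I/D)$. Then $\E\tau\le C\sqrt{pD/d}\le Cc_\epsilon^{1/2}$. Divide each entry by its standard deviation under $Q$ and transpose. Each cluster is then an instance of Theorem \ref{thm:wishart} with $(m,h)=(M,D)$, in which the unit vectors are the normalized rows of $U_i$. Again $\Psi\le2c_\epsilon^2M$.

\emph{Change of measure.} In Cases 2 and 3, let $\mathcal H$ be the event that all $n$ instances lie in $\cG$ and that their values of $\Xi$ sum to at most $\epsilon^2N/20$. By Markov's inequality,
\[
P(\mathcal H^c)\le CDNe^{-cd}+C\epsilon^{-2}(c_\epsilon^2+1/M).
\]
Let $\ell$ be the density of $P(\,\cdot\cap\mathcal H)$ with respect to $Q$. Given the labels and the side information, the instances are independent, and $Q$ is standard Gaussian on the normalized entries. Write $\ell^2$ as an expectation over two independent copies of the latent unit vectors, and drop the condition on $\Xi$ in the second copy. The expectation over that copy factors over the instances, so Theorem \ref{thm:wishart} gives $\int\ell^2dQ\le e^{\epsilon^2N/20}$. By Cauchy--Schwarz and \eqref{eq:Q}, $P(\mathcal F\cap\mathcal H)\le e^{-\epsilon^2N/40}$. In Case 1 the same holds with $\mathcal H$ the whole space.

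In all cases,
\[
P\Big[1-\err(\hat z)\ge\frac1n+\frac\epsilon2\Big]\le\frac{4\E\tau}\epsilon+P(\mathcal H^c)+e^{-\epsilon^2N/40}.
\]
Since $M\ge d\ge L/c_\epsilon$, this is at most $\epsilon/2$ when $c_\epsilon$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

We train a classifier on every small set of points. A set taken from one cluster gives a classifier that recognizes that cluster. Conversely, a classifier that gives clear answers on the remaining points cannot split a cluster. The union bound over training sets is in the spirit of sample compression \cite{FW}.

Fix the labels. Let $J$ be the least odd integer above $C_0L$, where $C_0$ is a large absolute constant, and let $\eta=J^{-2}$. The constants $C$ below do not depend on $C_0$. W.o.p.\ the data matrix of every cluster has squared norm at most $100M/d$, and for all $i,a,j$,
\begin{equation}\label{eq:typical}
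\begin{gathered}
\norm{U_i}\le3,\quad\norm{e_a^\top U_i}^2\le4d/D,\quad\norm{x_j}\le2,\quad\norm{x_j}_\infty^2\le CL/D,\\
\abs[\big]{\norm{U_i^\top x_j}^2-d/D-\one\{z_j=i\}}\le C\sqrt{L/d}.
\end{gathered}
\end{equation}
The last bound follows from $\chi^2$ tails. Indeed, $\norm{U_i^\top x_j}^2$ is distributed as $\norm{x_j}^2\chi_d^2/D$ if $z_j\ne i$. If $z_j=i$, it is distributed as $\norm{v_j}^2(\norm u^4+\norm u^2\chi^2_{d-1}/D)$, with $u\sim\cN(0,I_D/D)$.

\emph{Scores.} Take $2J+2$ views of rate $q$. For a set $T$ of $m$ points, put $\delta=\sqrt{p_*(D,m,d)/q}$. If $m\le d^2$, let $\Pi,\Pi'$ be identities. Otherwise obtain them from the last two views, by applying Lemma \ref{lem:gram} to $X_T/\sqrt{CL}$ with $R=\lceil d/\delta^2\rceil$. For a point $x$ outside $T$ and $l\in[J]$, define
\[
s_l(x)=\frac dm\ip{\Pi'Y^\top\Pi y,\ \Pi'Y'^\top\Pi y'}-\frac dD,
\]
where $(Y,Y')$ and $(y,y')$ are the $l$th pairs of views of $X_T$ and of $x$. Call $x$ \emph{decided} if at least $3J/4$ of its scores are within $\eta$ of the same element of $\{0,1\}$. Its \emph{vote} is $1$ if the median score exceeds $1/2$, and $0$ otherwise. A \emph{fresh} point of cluster $i$ is $U_iv$, with $v$ and its masks independent of everything conditioned on.

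\begin{lem}\label{lem:train}
Condition on the bases and on $X_T$, and suppose that they satisfy \eqref{eq:typical}. Suppose that for some $\lambda\ge J$,
\[
m\ge d/\lambda,\quad\norm{X_T}^2\le100\lambda m/d,\quad\rank X_T\le\lambda d,\quad d\ge\lambda^8,\quad\delta\le\lambda^{-10}.
\]
With probability at least $1-\lambda^{-2}$ the projectors are \emph{good}, in the following sense. For each $i$, w.o.p.\ over a fresh point of cluster $i$ and the other views, at least $3J/4$ of its scores are within $\eta$ of the fraction $t_i$ of $T$ that lies in cluster $i$.
\end{lem}

\begin{proof}
Write $\tilde X=\Pi X_T\Pi'$ and $Z=X_T-\tilde X$. By Lemma \ref{lem:gram} and Markov's inequality, $\norm{Z^\top Z}_F\le C\lambda^2\delta m/\sqrt d$ with probability at least $1-\lambda^{-2}$. Fix such projectors. Since $\rank Z\le\lambda d$, we have $\norm Z_F^2\le C\lambda^{5/2}\delta m$.

Let $x=U_iv$. The quantity $(d/m)\norm{X_T^\top x}^2$ is a quadratic form in the standard Gaussian vector $\sqrt d\,v$. By \eqref{eq:typical}, its matrix has trace $d/D+t_i+O(\sqrt{L/d})$, and it has norm at most $C\lambda/d$. Hence w.o.p.
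\[
\abs[\Big]{\frac dm\norm{X_T^\top x}^2-\frac dD-t_i}\le\frac{C\lambda}{\sqrt d},\qquad
\frac dm\norm{Z^\top x}^2\le\frac{CL\norm Z_F^2}m\le C\lambda^{7/2}\delta,
\]
and also $\norm x\le C$ and $\norm x_\infty^2\le CL/D$. Fix such an $x$. The scores are now independent, and their mean $(d/m)\norm{\tilde X^\top x}^2-d/D$ is within $C\lambda^{-3}\le\eta/2$ of $t_i$.

Every entry of a view has variance at most $\sigma^2=C\lambda/(qD)\le C\lambda\delta^2/\sqrt d$. Conditioning on $y$ shows that the covariance $\Gamma$ of $\Pi'Y^\top\Pi y$ satisfies
\[
\Gamma\preceq\sigma^2\tilde X^\top\tilde X+\sigma^2(C+\sigma^2\rank\Pi)\,\Pi'.
\]
Consequently
\[
\norm\Gamma_F\le C\sigma^2m\sqrt{\lambda/d}+C\sigma^2\sqrt m+\sigma^4\rank\Pi\,\sqrt{\rank\Pi'}.
\]
Each term is at most $C\lambda^2\delta^2m/d$. For the first two this is immediate. For the last there are three cases.
\begin{itemize}
\item If $m\le d^2$, it equals $\sigma^4D\sqrt m$, and $\sigma^4\le C\lambda^2\delta^4\sqrt m/(dD)$.
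\item If $d^2<m\le D$, it is at most $\sigma^4D\sqrt R$, and $\sigma^4\le C\lambda^2\delta^4m/(d^2D)$.
\item If $m>\max\{d^2,D\}$, it is at most $\sigma^4R\sqrt m\le C\lambda^2\delta^2\sqrt m$, and $\sqrt m\le m/d$.
\end{itemize}
The variance of a score is therefore at most $(d/m)^2(2\norm{\tilde X^\top x}^2\norm\Gamma+\norm\Gamma_F^2)\le C\lambda^2\delta^2$. By Chebyshev's inequality, each score is within $\eta$ of $t_i$ with probability at least $0.9$. Hoeffding's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:nosplit}
Condition on the bases, on $X_T$ and on all views of $X_T$, with no assumption on any of them. If a fresh point of cluster $i$ is decided with probability at least $1/2$, then there is $b_i(T)\in\{0,1\}$ such that its vote equals $b_i(T)$ w.o.p.
\end{lem}

\begin{proof}
Choose $b_i\in\{0,1\}$ such that the point is decided for $b_i$ with probability at least $1/4$. Given the $l$th pair of masks, $s_l-b_i$ is a polynomial of degree at most two in the Gaussian vector $v$. Call $l$ \emph{wild} if the $L^2$ norm of this polynomial exceeds $C_1\eta$. These events depend only on the masks, so they are independent over $l$.

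By Lemma \ref{lem:poly}(b), we can choose the absolute constant $C_1$ so that a wild score is within $\eta$ of $b_i$ with conditional probability at most $10^{-3}$. By Markov's inequality, there are more than $J/20$ such scores with probability at most $1/50$. Hence, with probability at least $1/4-1/50$, at most $J/4+J/20=0.3J$ indices are wild.

Hoeffding's inequality now forces the expected number of wild indices to be at most $J/3$. Applied again, it shows that fewer than $J/2$ indices are wild, except with probability $e^{-J/18}$. By Lemma \ref{lem:poly}(a), all other scores are within $1/4$ of $b_i$, except with probability $Je^{-c/\eta}$. On these events the vote is $b_i$.
\end{proof}

\emph{Part (a).} It suffices to decide, for each pair $j\ne k$, whether $z_j=z_k$, with error probability at most $N^{-3}$. Set $x_j$ and $x_k$ aside, and take $q=p/(2J+2)$ and $m=\lfloor M/J\rfloor$. For each set $T$ of $m$ other points, call the points outside $T\cup\{j,k\}$ its \emph{validation points}. Let $\mathcal P(T)$ be the set of those that vote $1$. \emph{Keep} $T$ if all its validation points are decided and $M/2\le\abs{\mathcal P(T)}\le3M/2$.

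Fix $T$ and condition as in Lemma \ref{lem:nosplit}. The validation points are independent, and each cluster contains at least $M/2$ of them. If the hypothesis of that lemma fails for some cluster, then $T$ is kept with probability at most $2^{-M/2}$. If it holds for all clusters, then the probability that more than $M/10$ validation votes differ from the corresponding $b_i(T)$ is at most $(Ne^{-50L})^{M/10}$. There are at most $N^m\le e^{M/C_0}$ sets $T$.

So w.o.p.\ the following holds for every kept $T$. All $b_i(T)$ are defined, and $\mathcal P(T)$ differs from the union of the clusters with $b_i(T)=1$ in at most $M/10+m+2\le M/8$ points. By the size condition, exactly one cluster has $b_i(T)=1$, and we say that $T$ \emph{represents} it. Two kept sets represent the same cluster exactly when $\abs{\mathcal P(T)\cap\mathcal P(T')}>M/2$. We can therefore select, from the data, one kept set for each represented cluster.

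Next we show that every cluster is represented. Each cluster contains $J-1$ fixed disjoint sets $T$ of size $m$ that avoid $j$ and $k$. W.o.p.\ they satisfy the hypotheses of Lemma \ref{lem:train} with $\lambda=2J$. Here we use $p_*(D,m,d)\le\sqrt{2J}\,p_*$ and take the exponent $b$ large. Given $X$, their projectors are independent, so w.o.p.\ one of these sets has good projectors. For each of the sets, the probability that it satisfies the hypotheses, has good projectors, and yet fails to decide some validation point correctly is at most $Ne^{-50L}$. Outside these events every cluster is represented.

The $n$ selected sets do not depend on $x_j$, $x_k$ or their masks. By Lemma \ref{lem:nosplit}, except with probability $2ne^{-50L}$, each of these two points votes $1$ for the representative of its own cluster and for no other. We declare $z_j=z_k$ if their votes agree. The error probabilities sum to less than $N^{-3}$.

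\emph{Part (b).} Again set $x_j,x_k$ aside. Run the method of Theorem \ref{thm:prob} on the other points. Use its $n$ output clusters as training sets, with new views, and compare the votes of $x_j$ and $x_k$. Repeat this $J$ times with independent views and take the majority. The total number of views is $O(J^2)$.

By \eqref{eq:pop} and Lemma \ref{lem:poly}(a), w.o.p.\ the other points satisfy $\norm{\off(A)-\bar A}_\square\le CL^2N^2d^{-3/2}$. W.o.p.\ they are also regular and satisfy \eqref{eq:typical} and the norm bound preceding it. Given such data, \eqref{eq:cond} and \eqref{eq:round} show that, for $b$ large, one run misclassifies at most $M/10$ points with probability at least $0.99$. In that case each output cluster has size in $[M/2,2M]$, and the output clusters can be matched with the true ones so that each is at least $90\%$ pure. They satisfy the hypotheses of Lemma \ref{lem:train} with $\lambda=nJ$, so all their projectors are good with probability at least $0.99$.

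The probability that all this happens and the run still gives the wrong answer is at most $2ne^{-50L}$. By Markov's inequality, the same probability conditioned on the bases and all of $X$ is at most $0.01$, outside an event of probability $200ne^{-50L}$. Under this conditioning the runs are independent, and each is then correct with probability at least $0.9$. Hoeffding's inequality and a union bound over the pairs complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:wishart}}\label{sec:proofwishart}

We may assume that $d$ is larger than any given absolute constant, since otherwise $\cG=\emptyset$ and $\Xi=0$ will do. Primes denote objects built from $V'$. Gradients and geodesics refer to the product of spheres, and $\nabla'$ is the gradient in $V'$. If all $K_{S_a}$ and $K'_{S_a}$ have norm at most $1/4$, a Gaussian integral gives
\begin{equation}\label{eq:det}
\int\ell_V\ell_{V'}\,dQ_0=\prod_a\det(I-K_{S_a}K'_{S_a})^{-1/2}.
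\end{equation}
We split the logarithm of \eqref{eq:det} into its bilinear part and a remainder. The remainder will have a small Hessian. By Lemma \ref{lem:tilt}, its exponential moment is then controlled by its mean and its mean squared gradient.

By Lemma \ref{lem:cols}, there is an absolute $c_2>0$ such that $\Prob[\norm{K_S}>1/4]\le2e^{-c_2d}$ whenever $\abs S\le c_2d$. Fix a small absolute constant $c_1\le c_2/5$.

\emph{Step 1: a smooth truncation.} Fix a smooth, even, compactly supported $\varphi:\R\to[-1/2,1/2]$ such that $\abs{\varphi(x)}\le\abs{x^2-1}$ everywhere, and $\varphi(x)=x^2-1$ when $\abs{x^2-1}\le1/4$. Put
\[
\Phi_S=\varphi\big((V_S^\top V_S)^{1/2}\big),\qquad\theta_S=\norm{(V_S^\top V_S)^{1/2}-I}.
\]
Then $\Phi_S=K_S$ if $\norm{K_S}\le1/4$. Always $\norm{\Phi_S}_F\le\norm{K_S}_F$ and $\norm{\Phi_S}\le\min\{1/2,C\theta_S\}$.

The matrix $\Phi_S$ is a diagonal block of $\varphi(H)$, where $H=\left(\begin{smallmatrix}0&V_S\\V_S^\top&0\end{smallmatrix}\right)$. Along a geodesic, $\ddot v_j=-\norm{\dot v_j}^2v_j$, so $\norm{\ddot H}_*\le2\norm{\dot V_S}_F^2$. By Duhamel's formula, the first derivative of $e^{i\omega H}$ has Frobenius norm at most $\abs\omega\norm{\dot H}_F$. The second has nuclear norm at most $\abs\omega\norm{\ddot H}_*+\omega^2\norm{\dot H}_F^2$. Fourier inversion of $\varphi$ gives
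\begin{equation}\label{eq:smooth}
\norm{\dot\Phi_S}_F\le C\norm{\dot V_S}_F,\qquad\norm{\ddot\Phi_S}_*\le C\norm{\dot V_S}_F^2.
\end{equation}
For $\abs S\le c_1d$ define
\[
F_S=-\tfrac12\log\det(I-\Phi_S\Phi'_S),\qquad f_S=F_S-\tfrac12\tr(\Phi_S\Phi'_S).
\]
Put $f_S=0$ for larger $S$, and let $f=\sum_af_{S_a}$. Note that $f_S=0$ when $\abs S\le1$.

Drop the index $S$ and let $B=(I-\Phi\Phi')^{-1}\Phi$. When only $V'$ moves,
\[
\dot F_S=\tfrac12\tr(B\dot\Phi'),\qquad
\ddot f_S=\tfrac12\tr\big((B-\Phi)\ddot\Phi'\big)+\tfrac12\tr(B\dot\Phi'B\dot\Phi').
\]
Since $B-\Phi=(I-\Phi\Phi')^{-1}\Phi\Phi'\Phi$, we deduce from \eqref{eq:smooth} that
\begin{equation}\label{eq:derivs}
\norm{\nabla'F_S}+\norm{\nabla'f_S}\le C\norm{K_S}_F,\qquad\abs{\ddot f_S}\le C\norm{\Phi_S}^2\norm{\dot V'_S}_F^2.
\end{equation}
When both $V$ and $V'$ move, \eqref{eq:smooth} gives in the same way $\abs{\ddot F_S}\le C(\norm{\dot V_S}_F^2+\norm{\dot V'_S}_F^2)$.

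\emph{Step 2: the mean of the remainder.} We show that, for a fixed $S$ with $2\le s=\abs S\le c_1d$,
\begin{equation}\label{eq:mean}
\E f_S\le Cs^2/d^2.
\end{equation}
As $\E\tr(\Phi\Phi')=\norm{\E\Phi}_F^2\ge0$, it suffices to bound $\E F_S$. Apply Lemma \ref{lem:tilt} to $-2F_S$ as a function of $(V,V')$. Since $\E\norm K_F^2=s(s-1)/d$, this gives
\[
2\,\E F_S\le-\log\E\det(I-\Phi\Phi')+Cs^2/d^2.
\]
We first compute the mean determinant without truncation. Expand $\det(I-KK')$ into principal minors, and then by Cauchy--Binet. A non-principal minor of $K$ has mean zero, because it changes sign with some $v_j$. Therefore
\[
\E\det(I-KK')=\sum_{k=0}^s(-1)^k\binom sk a_k^2,
\]
where $a_k$ is the mean of a principal minor of $K$ of order $k$. In particular $a_0=1$ and $a_1=0$.

The Gram determinant of $k$ of the vectors has mean $\prod_{l<k}(1-l/d)$. It follows that $a_k/k!$ is the coefficient of $w^k$ in $e^{-w}(1+w/d)^d$. For complex $w$ this function has modulus at most $e^{\abs w^2/(2d)}$. Cauchy's estimate on the circle $\abs w=\sqrt{kd}$ gives $\abs{a_k}\le k!\,(e/(kd))^{k/2}$, and so $\binom ska_k^2\le(es/d)^k$. Hence $\E\det(I-KK')\ge1-2e^2s^2/d^2$.

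The matrix $\left(\begin{smallmatrix}I&K\\K'&I\end{smallmatrix}\right)$ has order $2s$ and nuclear norm at most $6s$. By the inequality of arithmetic and geometric means, $\abs{\det(I-KK')}\le9^s$. Since $\det(I-\Phi\Phi')$ is positive, truncation lowers the mean by at most $4\cdot9^se^{-c_2d}\le1/d^2$. This proves \eqref{eq:mean}.

\emph{Step 3: the gradient of the remainder.} We show that, averaging over $V$, $V'$ and $\bS$,
\begin{equation}\label{eq:grad}
\E\norm{\nabla'f}^2\le Cd\,\Psi.
\end{equation}
Let $S$ be distributed as $S_1$, and let $w_{j,S}\in\R^d$ be the gradient of $f_S$ in $v'_j$. It vanishes unless $j\in S$. By independence of the $S_a$,
\[
\E\norm[\Big]{\sum_aw_{j,S_a}}^2\le m\,\E\norm{w_{j,S}}^2+m^2\,\E\norm{\E_Sw_{j,S}}^2.
\]
Condition on $(v_j,v'_j)$. Take the orthogonal (Hoeffding) decomposition $w_{j,S}=\sum_{T\subset S\setminus\{j\}}w_{j,S,T}$ with respect to the independent pairs $(v_i,v'_i)$, $i\ne j$.

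The function $f_S$ is unchanged when one orthogonal map is applied to all columns of $V'$. The map $2v'_jv_j'^\top-I$ preserves the conditional law of $V'$ and reverses every tangent vector at $v'_j$. So $w_{j,S}$ has conditional mean zero, that is, $w_{j,S,\emptyset}=0$. For $T\ne\emptyset$, the term $w_{j,S,T}$ vanishes unless $T\cup\{j\}\subset S$, an event of probability at most $p^2$. By Cauchy--Schwarz, $\norm{\E_Sw_{j,S,T}}^2\le p^2\,\E_S\norm{w_{j,S,T}}^2$. Summing over $T$ by orthogonality gives $\E\norm{\E_Sw_{j,S}}^2\le p^2\,\E\norm{w_{j,S}}^2$. Finally, \eqref{eq:derivs} gives $\sum_j\E\norm{w_{j,S}}^2\le Cp^2h^2/d$, and \eqref{eq:grad} follows.

\emph{Step 4: the good set.} Pad the matrices $K_S,\Phi_S$ with zeros to order $h$, and put $\Lambda=\sum_aK_{S_a}$. For a small absolute constant $c_3$, let $\cG$ be defined by the following conditions:
\begin{enumerate}
\item[(i)] $\abs{S_a}\le c_1d$ and $\norm{K_{S_a}}\le1/4$ for all $a$;
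\item[(ii)] $\sum_{a:\,j\in S_a}\norm{\Phi_{S_a}}^2\le c_3d$ for all $j$;
\item[(iii)] $\norm\Lambda\le d/8$.
\end{enumerate}
The constant $c_0$ is chosen last. By Chernoff's bound and the choice of $c_2$, condition (i) fails with probability at most $Cme^{-cd}$.

For (ii), put $\psi_j(V)^2=\E_S[\theta_S^2\mid j\in S]$. Since $\theta_S=0$ for $\abs S=1$, Lemma \ref{lem:cols} gives $\E_V\theta_S^2\le C(\abs S-1)/d$ for nonempty $S$. Thus $\E\psi_j^2\le Cph/d$. By rotation invariance, the law of $\psi_j$ does not change when $v_j$ is fixed. The function $\theta_S$ is $1$-Lipschitz in $V_S$, so $\psi_j$ is $\sqrt p$-Lipschitz in the other columns, in Frobenius norm. Concentration on the product of spheres and $h\ge d$ now give, except with probability $Che^{-cd}$,
\begin{equation}\label{eq:psi}
\max_j\psi_j^2\le Cph/d\qquad\text{and}\qquad\norm{K_{[h]}}\le Ch/d,
\end{equation}
where the second bound is Lemma \ref{lem:cols}. Given such a $V$, the sum in (ii) has independent terms in $[0,1]$ and mean at most $Cmp\psi_j^2\le Cc_0d$. Chernoff's bound gives (ii), except with probability $he^{-cd}$.

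For (iii), note that $\Lambda=\sum_a\Phi_{S_a}$ under (i), and that $\Phi_S^2\preceq\norm{\Phi_S}^2\diag(\one_S)$. Given $V$ satisfying \eqref{eq:psi}, we therefore have $\norm{m\,\E_S\Phi_S^2}\le Cc_0d$. The matrix Bernstein inequality gives $\norm{\sum_a\Phi_{S_a}-m\,\E_S\Phi_S}\le d/16$, except with probability $2he^{-cd}$. Because $K_{[h]}$ has zero diagonal, $m\,\E_SK_S=mp^2K_{[h]}$, and this has norm at most $Cc_0d$. Finally, $m\,\E_S\norm{\Phi_S-K_S}$ has mean at most $Cmhe^{-cd}$ over $V$, so it exceeds $1$ with at most that probability. Together these bounds give (iii), and hence the stated bound on $\Prob[(V,\bS)\notin\cG]$.

\emph{Step 5: conclusion.} Fix $(V,\bS)\in\cG$. If $(V',\bS)\in\cG$ as well, then \eqref{eq:det} equals $\exp(\frac12\sum_{i\ne j}\Lambda_{ij}\ip{v'_i,v'_j}+f)$. By Cauchy--Schwarz, the expectation in the theorem is at most
\[
\Big(\E_{V'}\exp\sum_{i\ne j}\Lambda_{ij}\ip{v'_i,v'_j}\Big)^{1/2}\big(\E_{V'}e^{2f}\big)^{1/2}.
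\]
In the first expectation, decouple by Lemma \ref{lem:sym}(c). A uniform unit vector satisfies $\E e^{\ip{v,y}}\le e^{\norm y^2/(2d)}$, so each of the two families may in turn be replaced by $\cN(0,I/d)$ vectors. By (iii), the result is
\[
\det(I-16\Lambda^2/d^2)^{-d/2}\le\exp(16\norm\Lambda_F^2/d).
\]
In the second expectation, (ii) and \eqref{eq:derivs} bound the Hessian of $2f$ in $V'$ by $Cc_3d\le d/4$, at every $V'$. So Lemma \ref{lem:tilt} applies. The desired inequality therefore holds with
\[
\Xi=\frac8d\norm\Lambda_F^2+(\E_{V'}f)_++\frac4d\,\E_{V'}\norm{\nabla'f}^2.
\]
For $i\ne j$, $\Lambda_{ij}$ is $\ip{v_i,v_j}$ times an independent Binomial$(m,p^2)$ variable. So the first term has mean at most $8\Psi$. The third has mean at most $C\Psi$, by \eqref{eq:grad}. For the second, \eqref{eq:mean} gives $\E(\E[f\mid\bS])_+\le Cmp^2h^2/d^2\le C\Psi$. Since $f$ is symmetric in $V$ and $V'$, the Poincar\'e inequality and \eqref{eq:grad} give $\E\operatorname{Var}(f\mid\bS)\le C\Psi$. Hence $\E\,\Xi\le C(\Psi+\sqrt\Psi)\le C(1+\Psi)$. \qed

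\section{Conclusions}

We determined the sampling rate at which random subspaces can be clustered, up to constants for a bounded number of subspaces and up to logarithms for any number. This rate can lie polynomially below the rate needed for completion.

Three questions remain. Our polynomial-time methods lose a power of $n$, and we do not know whether some such loss is necessary. Our lower bound is proved for Gaussian bases, and we have not extended it to exactly orthonormal ones. Finally, we have not identified the sharp constants, or the exact power of the logarithm needed for exact clustering.

\appendix
\section{Appendix}

We use without comment the inequalities of Hoeffding and Chernoff, Gaussian concentration, tail bounds for Gaussian matrices and quadratic forms, and the matrix Bernstein inequality; see \cite{Vbook}. The other published results that we need are the following.

\begin{lem}[Grothendieck's inequality; \S3.5 in \cite{Vbook}]\label{lem:groth}
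If $H\in\cC_t$, then $\abs{\ip{W,H}}\le2t\norm W_\square$ for every $W$.
\end{lem}

\begin{lem}[Symmetrization, contraction and decoupling; \cite{LT,dlPG,Vbook}]\label{lem:sym}
Let $\xi_j$ be independent random vectors, let $(\xi'_j)$ be an independent copy of the sequence, and let $\varepsilon_j$ be independent random signs.
\begin{enumerate}
\item[(a)] For every bounded set $\mathcal W$,
\[
\E\sup_{w\in\mathcal W}\sum_j\big(\abs{\ip{w,\xi_j}}-\E\abs{\ip{w,\xi_j}}\big)\le4\,\E\sup_{w\in\mathcal W}\abs[\Big]{\sum_j\varepsilon_j\ip{w,\xi_j}}.
\]
\item[(b)] For integrable functions $g_{ij}$ with values in a normed space,
\[
\E\norm[\Big]{\sum_{i\ne j}g_{ij}(\xi_i,\xi_j)}\le C\,\E\norm[\Big]{\sum_{i\ne j}g_{ij}(\xi_i,\xi'_j)}.
\]
\item[(c)] If the $\xi_j$ are centered and $\Lambda$ has zero diagonal, then
\[
\E\exp\sum_{i,j}\Lambda_{ij}\ip{\xi_i,\xi_j}\le\E\exp\Big(4\sum_{i,j}\Lambda_{ij}\ip{\xi_i,\xi'_j}\Big).
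\]
\end{enumerate}
\end{lem}

\begin{lem}[Gaussian polynomials; \S3.2 in \cite{dlPG}, and \cite{CW}]\label{lem:poly}
Let $g$ be a nonzero polynomial of degree at most $k\le4$ in a Gaussian vector.
\begin{enumerate}
\item[(a)] If $g$ takes values in a normed space, then $\Prob[\norm g>Cu^{k/2}\,\E\norm g]\le e^{-u}$ for $u\ge1$.
\item[(b)] If $g$ is real, then $\Prob[\abs g\le u(\E g^2)^{1/2}]\le Cu^{1/k}$ for $u>0$.
\end{enumerate}
\end{lem}

\begin{lem}[Follows from Theorems 5.39 and 5.58 in \cite{Vintro}]\label{lem:cols}
If $V\in\R^{d\times s}$ has independent columns that are uniform on the unit sphere, then for $u\ge0$,
\[
\Prob\big[\norm{(V^\top V)^{1/2}-I}>C(\sqrt s+u)/\sqrt d\,\big]\le2e^{-u^2}.
\]
\end{lem}

\begin{lem}[Follows from the Bakry--\'Emery criterion; \cite{BGL}]\label{lem:tilt}
Consider the uniform measure on a product of unit spheres of $\R^d$, with $d\ge4$. Every smooth $g$ satisfies $\operatorname{Var}g\le(C/d)\,\E\norm{\nabla g}^2$. Every $1$-Lipschitz $g$ satisfies $\Prob[g>\E g+u]\le e^{-cdu^2}$. If $g$ is smooth and its second derivative along every unit-speed geodesic is at most $d/4$, then
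\[
\log\E e^g\le\E g+\frac2d\,\E\norm{\nabla g}^2.
\]
\end{lem}

\begin{proof}
The Ricci curvature is $d-2$, which gives the first two statements. Let $\nu$ be the uniform measure, and let $\nu_g$ be the probability measure proportional to $e^g\nu$. Its Bakry--\'Emery curvature is at least $d-2-d/4\ge d/4$. Its logarithmic Sobolev inequality gives $\mathrm{KL}(\nu\,\|\,\nu_g)\le(2/d)\int\norm{\nabla g}^2d\nu$, and the left side equals $\log\E e^g-\E g$.
\end{proof}

\end{document}
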